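\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\RM}{RM}
\DeclareMathOperator{\Det}{det}

\title[Lossless reconstruction with multiple Walsh matrices]{Lossless Reconstruction of Integer Signals with Multiple Walsh Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sparse City matrix of Au-Yeung consists of $b$ randomly modulated copies of the first $n$ columns of a Walsh matrix, and it acts on digital images in integer arithmetic. We ask how many bits per pixel an image can have before this projection loses information, when no sparsity is assumed. For a matrix with $N$ columns and rank $\alpha N$, we find two thresholds, each up to an additive error $O(\log\log N)$. All images can be reconstructed up to $\frac{\alpha}{2(1-\alpha)}\log_2 b$ bits per pixel. Almost all images can be reconstructed for a further $\frac{I(\alpha)}{2(1-\alpha)}\sqrt{\log_2 n}$ bits, where $I$ is the Gaussian isoperimetric function. We also determine the second threshold under Gaussian noise. The matrix attains the Shannon limit down to an explicit noise level, below which more precise measurements no longer help.
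\end{abstract}

\maketitle

\section{Introduction and Motivation}

In a classical paper on coin weighing, Erd\H{o}s and R\'enyi \cite{ER} showed that $O(N/\log N)$ random subset sums determine every vector in $\{0,1\}^N$. The vector need not be sparse. An underdetermined system can have a unique solution in small integers because each measurement is a long integer, which carries about $\frac12\log_2 N$ bits.

The matrices of Erd\H{o}s and R\'enyi have independent entries. In compressed sensing one prefers structured matrices, and for sparse vectors the structure costs little. For instance, Au-Yeung \cite{AY} introduced the Sparse City matrix
\[
A=\left[\ D_1W_n^m \ |\ D_2W_n^m\ |\ \ldots\ |\ D_bW_n^m\ \right],
\]
where $W_n^m$ consists of the first $n$ columns of the $m\times m$ Hadamard-Walsh matrix, and the $D_j$ are diagonal matrices whose diagonal entries are independent and uniform on $\{1,-1,3,-3\}$. Suitably normalized, it has the restricted isometry property of order $s$ once $m$ is of order $s\log^4(nb)$. The reason given in \cite{AY} for choosing Walsh matrices is that an image with integer pixel values can then be projected without leaving the integers. This suggests a question about the arithmetic of $A$. \emph{How many bits per pixel can an image have, if its projection is to determine it exactly?}

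We scale $W_n^m$ to have entries $\pm1$, so that $A$ is an integer matrix with $N=nb$ columns. The next definition makes the question precise.

\begin{defn}
For an integer $q\ge2$, the signals of \emph{depth} $h=\log_2q$ are the elements of $\Omega_q=\{0,1,\ldots,q-1\}^N$. Let $x$ be uniform on $\Omega_q$, let $\xi\in\R^m$ be an independent standard Gaussian vector, and let $\sigma\ge0$. For fixed $A$, we write $p(A,q,\sigma)$ for the largest probability with which a decoder can find $x$ from $Ax+\sigma\xi$.
\end{defn}

Thus $p(A,q,0)=|A\Omega_q|/q^N$. The function $p$ is non-increasing in $\sigma$, since a decoder can add noise of its own.

\subsection{Application}
Suppose that we halve the dimension of an image before storing or classifying it. With independent entries, which is the case $n=1$, the projection is lossless up to a depth of about $\frac12\log_2m$. With two full Walsh blocks, which is the case $n=m$ and $b=2$, the matrix has the same size and the same four possible entries. We will see that it is lossless on almost all images only up to a depth of about
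\[
\sqrt{\frac{\log_2m}{2\pi}}.
\]
The loss occurs because most binary digits of the measurements are redundant. The same redundancy protects the measurements: essentially this depth can still be reconstructed when each one is disturbed by noise of size $m^{1/2-o(1)}$. If the blocks belong to separate sensors, the results therefore say how precise the acquisition hardware needs to be.

\subsection{Notation}
We write $\log$ for the logarithm to base $2$, $|x|$ for the Euclidean norm, and $\LL=\log\log N$. The letters $c,C,C_1,\ldots$ denote positive absolute constants, and $N$ is assumed to exceed an absolute constant.

Throughout, $n=2^k$ with $k\ge0$, and $d=m/n$. We assume that $N\ge2m$, that is, $b\ge2d$. Let $G=\F_2^k$, identified with $\{0,1\}^k$, and let $H=((-1)^{w\cdot a})_{w,a\in G}$. For $x=(x_1,\ldots,x_b)$ with blocks $x_j\in\R^G$, put
\[
\hat x(w)=\big((Hx_1)(w),\ldots,(Hx_b)(w)\big)\in\R^b .
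\]
Up to the order of its rows, $W_n^m$ is a stack of $d$ copies of $H$. After grouping the rows of $A$, we obtain
\begin{equation}\label{eqn:model}
Ax=\big(\Theta_w\hat x(w)\big)_{w\in G},\qquad |x|^2=\frac1n\sum_{w\in G}|\hat x(w)|^2 ,
\end{equation}
where the $\Theta_w$ are $d\times b$ matrices whose entries are all independent and uniform on $\{\pm1,\pm3\}$. This description makes sense for every positive integer $d$, and so do our proofs.

Let $\alpha=\rank(A)/N\le\frac12$ and $\bar\alpha=\E\alpha$. One may think of $\alpha$ as $m/N$. They are equal when $n=m$, and the proof of Lemma \ref{lem:mod2} shows that $0\le m/N-\bar\alpha\le2^{-b/2}$ in general. The Gaussian isoperimetric function is $I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Three depths occur in our results:
\[
h_0=\frac{\alpha\log b}{2(1-\alpha)},\qquad
h_1=h_0+\frac{I(\alpha)\sqrt{\log n}}{2(1-\alpha)},\qquad
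h_S(\sigma)=\frac{\alpha\log(N/\sigma^2)}{2(1-\alpha)} .
\]
The last one is the Shannon limit, obtained by equating the $Nh$ bits of the signal with the capacity $\alpha N\log(q\sqrt N/\sigma)$ of the measurements. We set $h_S(0)=\infty$.

\subsection{Main results}
The first theorem gives the depth up to which every signal can be reconstructed.

\begin{thm}\label{thm:all}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}[(a)]
\item For every choice of the diagonal entries, $A$ is not injective on $\Omega_q$ if $h\ge h_0+C$.
\item With probability at least $1-1/N$, the matrix $A$ is injective on $\Omega_q$ whenever $h\le h_0-C\log\log N$.
\end{enumerate}
\end{thm}

The second theorem is our principal result. It gives the depth up to which almost every signal can be reconstructed, with or without noise.

\begin{thm}\label{thm:most}
There is an absolute constant $C$ such that the following holds for each $0\le\sigma\le\sqrt N$.
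\begin{enumerate}[(a)]
\item For every choice of the diagonal entries, $p(A,q,\sigma)\le2^{-N}$ if
\[ h\ge\min\{h_1,h_S(\sigma)\}+C. \]
\item With probability at least $1-1/N$, we have $p(A,q,\sigma)\ge1-1/N$ whenever
\[ h\le\min\{h_1,h_S(\sigma)\}-C\log\log N. \]
\end{enumerate}
\end{thm}

For a fixed ratio $N/m$, the depth $h_1$ is at least of order $\sqrt{\log N}$. Theorem \ref{thm:most} therefore gives the noiseless threshold with its exact leading constant, for every block width $n=2^k$. The thresholds $h_0$ and $h_1$ coincide for independent entries, and the Walsh structure separates them. Moreover, $h_S(\sigma)=h_1$ at
\[
\sigma_0=\sqrt n\cdot2^{-I(\alpha)\sqrt{\log n}/(2\alpha)} .
\]
Above this noise level, Sparse City is within $O(\log\log N)$ bits per pixel of the Shannon limit. Reducing the noise from $\sigma_0$ to zero gains only $O(\log\log N)$ bits.

The results have two limitations. The decoder is an exhaustive search. Also, when the depth is fixed and $n=m$, the error term leaves the largest admissible $b$ undetermined within a factor of order $\log\log m$; see Remark \ref{rem:fixed}.

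\subsection{Related Work}
The restricted isometry property was proved for Sparse City in \cite{AY}, and earlier for a Fourier version of the block model by Romberg and Neelamani \cite{RN}. These results concern sparse vectors. We know of no earlier threshold for dense integer signals in either model.

For unstructured matrices and fixed alphabets, the scale $N/\log N$ of \cite{ER} reappears in the pooled data problem \cite{ERKZJ} and in overloaded code division multiple access. In the latter setting, Pad, Marvasti, Alishahi and Akbari \cite{PMAA} observed that a Kronecker product with an invertible sign matrix preserves injectivity. In (\ref{eqn:model}), this is the case in which all $\Theta_w$ are equal. Theorem \ref{thm:all} treats independent $\Theta_w$, for which there is no such reduction.

The closest earlier work is that of Haghighatshoar, Abbe and Telatar \cite{HAT}; see also \cite{YYL}. They proved by polarization that a vanishing fraction of the rows of one Hadamard matrix preserves almost all the entropy of a fixed discrete source. There the rows are selected to suit the source. Here the matrix is prescribed, and we locate the threshold from both sides as a function of the compression ratio, the block width and the noise.

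Our proof rests on the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RSD}, and on the theorem of Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu and Urbanke \cite{KKM} that Reed-Muller codes achieve capacity on the erasure channel. The link between the Walsh transform, powers of $2$ and Reed-Muller codes is classical, and underlies the lattices of Barnes and Wall \cite{BW}. The main work is to bound the determinants of all sublattices of a random lattice attached to $A$.

\section{Mathematical tools}
We start with two facts about lattices. We then extend the erasure theorem to vector-valued codes, and study a single matrix $\Theta_w$. The last lemma of the section assembles the $n$ frequencies $w$.

For a lattice $L$ with a positive definite quadratic form $Q$, let $\Det_QL$ be the square root of the Gram determinant of a basis, with $\Det_Q\{0\}=1$. This quantity is monotone in $Q$. Define
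\[
\mu(L,Q)=\min_{\{0\}\ne L'\subseteq L}\frac{\log\Det_QL'}{\rank L'},
\]
where $L'$ ranges over sublattices of every positive rank.

\begin{thm}[Regev and Stephens-Davidowitz \cite{RSD}]
If $L$ has rank $r$ and $\mu(L,Q)\ge0$, then $\sum_{z\in L}e^{-\pi t^2Q(z)}\le\frac32$ for $t=10(\log r+2)$.
\end{thm}

Remove the term $z=0$, rescale $Q$, and raise each term to a power $\lambda\ge1$. For every lattice of rank at most $N$, we get
\begin{equation}\label{eqn:RSD}
\sum_{z\in L\setminus\{0\}}\exp\left(-\lambda\,4^{-\mu(L,Q)}(\log N)^3\,Q(z)\right)\le2^{-\lambda}.
\end{equation}

An element $a\in G$ acts on $\R^N$ by translating all $b$ blocks at once. This multiplies $\hat z(w)$ by $(-1)^{w\cdot a}$, so it preserves every form
\begin{equation}\label{eqn:form}
Q(z)=\frac1n\sum_{w\in G}Q_w(\hat z(w)),
\end{equation}
where the $Q_w$ are positive definite forms on $\R^b$. Call a sublattice of $\Z^N$ \emph{invariant} if its linear span is preserved by $G$. The next lemma is a standard consequence of the canonical filtration of a lattice \cite{Gr}.

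\begin{lem}\label{lem:invariant}
If $G$ maps a nonzero lattice $L\subseteq\Z^N$ to itself and $Q$ has the form (\ref{eqn:form}), then $\mu(L,Q)$ is attained by an invariant sublattice.
\end{lem}

\begin{proof}
The inequality $\Det(L_1\cap L_2)\Det(L_1+L_2)\le\Det L_1\Det L_2$ shows that the sum of two minimizers is a minimizer. Hence the span of a minimizer of largest rank contains every minimizer, including its own translates.
\end{proof}

For $S\subseteq\{1,\ldots,k\}$, write $w^S=\prod_{l\in S}w_l$. Expanding $(-1)^{w\cdot a}=\prod_{l\colon a_l=1}(1-2w_l)$, we see that every $z\in\Z^N$ satisfies
\begin{equation}\label{eqn:divisible}
\hat z(w)=\sum_S2^{|S|}u_S\,w^S\qquad\mbox{for some } u_S\in\Z^b .
\end{equation}
Let $\RM(i)$ be the Reed-Muller code of functions $G\to\F_2$ of degree at most $i$, and let $\RM(i)[T]$ consist of those supported in $T\subseteq G$. The rate of $\RM(i)$ is $R_i=2^{-k}\sum_{l\le i}\binom kl$. Unless indicated otherwise, sums over $i$ run over $0\le i<k$, so that $\sum_iR_i=k/2$. Define
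\[
J(\alpha)=\sum_i\big(\min\{\alpha,R_i\}-\alpha R_i\big)=\frac{\alpha k}2-\sum_i(\alpha-R_i)_+ .
\]

\begin{lem}\label{lem:J}
We have $|J(\alpha)-\frac12I(\alpha)\sqrt k|\le C$ and
\[
0\le J(\alpha)\le\min\left\{\frac{\alpha k}2,\ \frac{\sqrt k}4,\ \alpha\sqrt{\frac{k\ln(1/\alpha)}2}\right\}.
\]
\end{lem}

\begin{proof}
The definition gives $0\le J\le\alpha k/2$. Let $Y$ be binomial with parameters $k$ and $\frac12$, with quantile function $y(t)$. Then $J(\alpha)=\int_0^\alpha(k/2-y(t))\,dt$. Hence $J\le\E(k/2-Y)_+\le\sqrt k/4$. Jensen's inequality gives $e^{\lambda J/\alpha}\le e^{\lambda^2k/8}/\alpha$ for all $\lambda>0$, which yields the third bound.

By the $L^1$ Berry-Esseen theorem \cite{Go}, the distribution function of $Y$ is within $C$ in $L^1(\R)$ of the normal one with the same mean and variance. The quantile functions are at the same distance in $L^1(0,1)$. Since $\int_0^\alpha\Phi^{-1}=-I(\alpha)$, the first assertion follows.
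\end{proof}

\begin{lem}[Kudekar et al.\ \cite{KKM}]\label{lem:erasure}
Let $k\ge2$ and $i<k$. If $T$ contains each $w\in G$ independently with probability $t$, then
\[ \E\dim\RM(i)[T]\le3n\,e^{-ck(1-R_i-t)}. \]
\end{lem}

We recall how this form of the result follows from \cite[Sections II--IV]{KKM}. The expectation equals $n\int_0^t\eta$, where the EXIT function $\eta$ increases from $0$ to $1$ and has integral $R_i$. Since the code is doubly transitive, the sharp threshold theorem for symmetric monotone sets gives $\eta'\ge ck\,\eta(1-\eta)$. If $\eta(t_0)=\frac12$, it follows that $\eta(t)\le e^{-ck(t_0-t)}$ and $1-\eta(t)\le e^{-ck(t-t_0)}$. Integrating the second bound over $[t_0,1]$ gives $t_0\ge1-R_i-1/(ck)$. The first bound then gives the lemma.

We need a version in which each value of a vector-valued codeword is confined to a random subspace. The proof replaces one coordinate at a time, as in the comparison of a channel with an erasure channel \cite{PW}.

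\begin{lem}[Extension to random subspaces]\label{lem:extension}
Let $k\ge2$ and $i<k$. Let $Y_w\subseteq\F_2^b$, $w\in G$, be independent random subspaces, and let $0\le t\le1$. Suppose that $\E\dim(E\cap Y_w)\le t\dim E$ for every $w$ and every fixed subspace $E$. Then
\[
\E\dim\{f\in\RM(i)^b\colon f(w)\in Y_w\mbox{ for all }w\}\le3N\,e^{-ck(1-R_i-t)}.
\]
\end{lem}

\begin{proof}
Fix $w$ and condition on the other subspaces. Let $\mathcal F$ be the space of all $f$ that satisfy the other constraints, and let $E=\{f(w)\colon f\in\mathcal F\}$. The dimension in question is $\dim\mathcal F-\dim E+\dim(E\cap Y_w)$. Its mean does not decrease if $Y_w$ is replaced by a subspace equal to $\F_2^b$ with probability $t$ and to $\{0\}$ otherwise. After all $n$ replacements, the space is $\RM(i)[T]^b$, and Lemma \ref{lem:erasure} applies.
\end{proof}

All entries of $\Theta_w$ are odd, so reducing them modulo $2$ would erase their randomness. We work instead with
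\[
\Lambda=\{v\in\Z^b\colon v_1+\cdots+v_b\mbox{ is even}\},\qquad\bar\Lambda=\Lambda/2\Lambda\cong\F_2^b .
\]
A bar over a sublattice of $\Lambda$ denotes its image in $\bar\Lambda$. If the sublattice is the intersection of $\Lambda$ with a subspace, then the dimension of its image equals its rank. Let $K_w=\Lambda\cap\ker\Theta_w$.

\begin{lem}\label{lem:mod2}
For every subspace $E\subseteq\bar\Lambda$, we have
\[ \E\dim(E\cap\bar K_w)\le(1-\bar\alpha)\dim E. \]
\end{lem}

\begin{proof}
Since $\rank A=\sum_w\rank\Theta_w$, equality holds for $E=\bar\Lambda$. Suppose that $s=\dim E\le b-1$. Each row $\theta$ of $\Theta_w$ defines a functional $v\mapsto\frac12\langle\theta,v\rangle\bmod2$ on $\bar\Lambda$ that vanishes on $\bar K_w$. On the basis $2e_1,e_2-e_1,\ldots,e_b-e_1$ of $\Lambda$, its first value is $1$. Its other values are independent uniform bits, because each $\theta_j$ is uniform on $\{1,3\}$ modulo $4$.

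Restrict these $d$ functionals to $E$. If $E$ does not contain the class of $2e_1$, we obtain a uniform $d\times s$ matrix over $\F_2$. Otherwise, in a suitable basis, the first column consists of ones and the rest is uniform. All nonzero first columns give the same expected rank, and a zero column gives no more. So in both cases the expected rank is at least $\rho(s)$, the expected rank of a uniform $d\times s$ matrix.

The function $\rho$ is concave, since a new column is less and less likely to raise the rank. The dimension of the left kernel is at most its number of nonzero vectors, so
\[
\rho(b-1)\ge d-(2^d-1)2^{1-b}\ge d-d/b .
\]
The last step uses $b2^{1-b}\le4d\,4^{-d}$ for $b\ge2d$, and $4(2^d-1)\le4^d$. By concavity, $\rho(s)\ge sd/b\ge s\bar\alpha$.
\end{proof}

The next lemma is responsible for the term $h_0$. Its proof is a Fourier argument of the kind introduced by Hal\'asz \cite{Hal}.

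\begin{lem}\label{lem:theta}
Let $\nu\ge1$, $B=\sqrt{6\ln b}$ and $M=(\sqrt d/\nu)^{d/(b-d)}/(320e^5B^2)$. Then
\[
\E\sum_{v\in\Z^b\setminus\{0\}}\exp\left(-\frac{|v|^2}{M^2}-\frac{|\Theta_wv|^2}{\nu^2}\right)\le Cb^2e^{-cd/\nu^2}.
\]
\end{lem}

\begin{proof}
Write $\|\cdot\|$ for the distance to the nearest integer point. Let $\xi\in\R^d$ be the Gaussian vector with $\E e^{2\pi\sqrt{-1}\langle\xi,y\rangle}=e^{-|y|^2/\nu^2}$, and let $\zeta=2\xi\bmod\Z^d$. The coordinates of $\zeta$ are independent, and each has density at most $1+\sqrt\pi\nu/2\le2\nu$. An entry $\theta$ of $\Theta_w$ satisfies
\[ |\E e^{2\pi\sqrt{-1}\,\theta t}|=|\cos(2\pi t)\cos(4\pi t)|\le e^{-\|2t\|^2}. \]
Since the columns of $\Theta_w$ are independent, the quantity to be estimated is at most
\[
\E(1+\psi)^b-1,\qquad\mbox{where }\ \psi=\sum_{u\in\Z\setminus\{0\}}e^{-u^2/M^2-\|u\zeta\|^2}.
\]
Let $U=\{u\ge1\colon u^2/M^2+\|u\zeta\|^2\le B^2\}$, and note that $MB^2\le\sqrt d$. The terms with $|u|\notin U$ add up to at most $e^{-B^2/2}\sqrt{2\pi}M\le1/b$. Thus $\psi\le2|U|+1/b$.

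When $U$ is empty, $(1+\psi)^b-1\le2b\psi$. We have $e^{-\|t\|^2}\le1-c(1-\cos2\pi t)$ and $\E\cos(2\pi u\zeta_1)=e^{-4u^2/\nu^2}$. Therefore $\E\psi\le\sqrt\pi Me^{-cd/\nu^2}$, and this case contributes at most $Cb^2e^{-cd/\nu^2}$.

Now suppose that $|U|=j\ge1$. Then $1+\psi\le4j$, and $j\le MB\le\sqrt\lambda$ with $\lambda=d/B^2$. Let $u_1=\max U$, and let $u_2$ be the smallest gap in $U\cup\{0\}$. Then
\begin{equation}\label{eqn:pair}
1\le u_2\le u_1/j,\qquad u_1\le\sqrt d,\qquad\|u_1\zeta\|^2+\|u_2\zeta\|^2\le5B^2 .
\end{equation}
For any fixed integers with $1\le u_2\le u_1/j$, we claim that
\[
\int_0^1e^{-\lambda\|u_1t\|^2-\lambda\|u_2t\|^2}\,dt\le\frac5{j\sqrt\lambda}.
\]
Dividing by the greatest common divisor, we may assume that $u_1,u_2$ are coprime, and we still have $u_1\ge j$. Substitute $t=(a+y)/u_1$, with $a\in\Z/u_1\Z$ and $|y|\le\frac12$. For fixed $y$, the $u_1$ points $u_2t$ are equally spaced modulo $1$. So the integral is at most $u_1^{-1}\sqrt{\pi/\lambda}\,(1+u_1\sqrt{\pi/\lambda})$. This proves the claim, because $j\le\sqrt\lambda$.

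There are at most $d$ pairs in (\ref{eqn:pair}). Markov's inequality and the bound on the density of $\zeta$ give
\[
P(|U|=j)\le d\,e^{5\lambda B^2}\left(\frac{10\nu}{j\sqrt\lambda}\right)^d=d\left(\frac{10e^5\nu B}{j\sqrt d}\right)^d .
\]
Multiply by $(4j)^b$ and sum over $j\le MB$. Since $b-d\ge d$, the total is at most
\[
d^2\,4^b(MB)^{b-d}\left(\frac{10e^5\nu B}{\sqrt d}\right)^d
=\frac{d^2\,4^b(10e^5B)^d}{(320e^5B)^{b-d}}\le d^22^{-d}. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:local}
Suppose that $b/d\le2\log N$, $1\le\nu\le\sqrt b$ and $g\le\frac d{b-d}\log(\sqrt b/\nu)$. Put $F_w(v)=4^{-g}|v|^2+\nu^{-2}|\Theta_wv|^2$. With probability at least $1-N^{-2}$, for every $w$ and every sublattice $L'\subseteq\Z^b$ of rank $s\ge1$,
\begin{equation}\label{eqn:local1}
\log\Det_{F_w}L'\ge-Cs\LL .
\end{equation}
If $\nu=1$, then on the same event
\begin{equation}\label{eqn:local2}
\log\Det_{F_w}L'\ge\frac s2\log\frac bs-Cs\LL .
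\end{equation}
\end{lem}

\begin{proof}
If $d/\nu^2<\log^2N$, then $b/\nu^2\le2\log^3N$ and $g\le C\LL$. Both bounds hold because the Euclidean determinant of $L'$ is at least $1$.

Otherwise let $F'_w(v)=|v|^2/M^2+|\Theta_wv|^2/\nu^2$. Since $\log M\ge g-C\LL$, we have $F_w\ge4^{-C\LL}F'_w$. By Lemma \ref{lem:theta}, Markov's inequality and a union bound, with probability at least $1-N^{-2}$ we have $\sum_{v\ne0}e^{-F'_w(v)}\le e^{-cd/\nu^2}$ for all $w$, with a smaller $c$. Poisson summation gives
\[
\frac{\pi^{s/2}}{\Det_{F'_w}L'}\le\sum_{v\in L'}e^{-F'_w(v)}\le2,
\]
and (\ref{eqn:local1}) follows. If $\nu=1$, then $F'_w(v)\ge cd$ for every nonzero $v\in\Z^b$. Minkowski's theorem gives $\Det_{F'_w}L'\ge(cd/s)^{s/2}$, and (\ref{eqn:local2}) follows.
\end{proof}

Let $L\subseteq\Z^N$ be an invariant lattice of rank $r\ge1$. The rational span of $\hat L$ is closed under multiplication by characters of $G$, and hence by indicator functions of points. It is therefore a direct sum $\bigoplus_wV_w$ of subspaces $V_w\subseteq\mathbb Q^b$. We associate to $L$ the lattices $L_w=V_w\cap\Lambda$, their ranks $r_w$, and
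\begin{align*}
P_i&=\{f\colon G\to\bar\Lambda\ \colon\ \deg f\le i,\ f(w)\in\bar L_w\mbox{ for all }w\},\\
\kappa(L)&=\sum_i(R_ir-\dim P_i).
\end{align*}
The number $\kappa(L)$ bounds from below what the divisibility (\ref{eqn:divisible}) adds to the logarithm of the determinant.

\begin{lem}\label{lem:glue}
With this notation, the following statements hold.
\begin{enumerate}[(a)]
\item For $Q$ as in (\ref{eqn:form}), $\ \log\Det_QL\ge\sum_w\log\Det_{Q_w}L_w+\kappa(L)-r$.
\item For all $i$, $\dim P_i\le R_ir$. In particular, $\kappa(L)\ge0$.
\item $\kappa(L)+\sum_{w\colon r_w>0}\frac{r_w}2\log\frac b{r_w}\ge\frac r2\log\frac Nr$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The lattice $P=\bigoplus_wL_w$ contains $2\hat L$ with finite index, and
\[
\Det_QL=n^{-r/2}\,2^{-r}\,[P:2\hat L]\prod_w\Det_{Q_w}L_w .
\]
Expand $f\in P$ as $\sum_Sc_S(f)w^S$ with $c_S(f)\in\Lambda$, and let $c_{S,j}(f)$ be the coordinates of $c_S(f)$ in a basis of $\Lambda$. On $P/2P=\bigoplus_w\bar L_w$, these functionals separate points, and those with $|S|>i$ have common kernel $P_i$. Go through them in order of decreasing $|S|$, keeping each one that is independent modulo $2$ of those already kept. We keep $r$ functionals, of which $r-\dim P_i$ have $|S|>i$. They define a map $P\to\Z^r$ of odd determinant.

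By (\ref{eqn:divisible}) and the inclusion $2\Z^b\subseteq\Lambda$, the functional $c_{S,j}$ is divisible by $2^{|S|}$ on $2\hat L$. So the exponent of $2$ in $[P:2\hat L]$ is at least the sum of $|S|$ over the kept functionals. This sum is $\sum_i(r-\dim P_i)=rk/2+\kappa(L)$.

(b) A function of degree at most $i$ is determined by its values on any Hamming ball of radius $i$. Hence $\dim P_i$ is at most the sum of $r_w$ over the ball. Now average over the center.

(c) We first show that, for $T\subseteq G$,
\begin{equation}\label{eqn:Harper}
\sum_i\dim\RM(i)[T]\le\tfrac12|T|\log|T| .
\end{equation}
Order the monomials by degree and then lexicographically. Let $\mathcal U$ be the family of sets $S$ such that $w^S$ is the leading monomial of an $\F_2$-valued function supported in $T$. Then $|\mathcal U|=|T|$, and multiplication by the variables shows that $\mathcal U$ is closed under taking supersets. The left side of (\ref{eqn:Harper}) equals $\sum_{S\in\mathcal U}(k-|S|)$, which counts the edges of the cube inside $\mathcal U$. So (\ref{eqn:Harper}) is the edge-isoperimetric inequality \cite{Har}.

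Fix a basis of $\bar\Lambda$. Let $T_j$ be the set of $w$ for which some vector of $\bar L_w$ has its first nonzero coordinate in position $j$. Each $w$ lies in exactly $r_w$ of these sets. If the first $j-1$ components of $f\in P_i$ vanish identically, then its $j$-th component lies in $\RM(i)[T_j]$. Thus $\dim P_i\le\sum_j\dim\RM(i)[T_j]$, and
\[
\kappa(L)\ge\frac r2\log n-\frac12\sum_j|T_j|\log|T_j| .
\]
Finally, apply subadditivity of entropy to a uniformly chosen pair $(w,j)$ with $w\in T_j$. It gives $\sum_wr_w\log r_w+\sum_j|T_j|\log|T_j|\le r\log r$, and (c) follows.
\end{proof}

\section{Proof of the threshold for all signals (Theorem \ref{thm:all})}

Part (a) of both theorems relies on a count of the possible outputs. It holds for every $N$ and every choice of the diagonal entries.

\begin{prop}\label{prop:count}
$\displaystyle\frac1N\log|A\Omega_q|\le\alpha h+\frac\alpha2\log\frac{9eb}\alpha+J(\alpha)$.
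\end{prop}

\begin{proof}
Let $A'$ consist of $r=\alpha N$ linearly independent rows of $A$, so that $|A\Omega_q|=|A'\Omega_q|$. Let $\Gamma=A'\Z^N\subseteq\Z^r$. By (\ref{eqn:divisible}), the logarithm of the number of residues of $\hat z$ modulo $2^\ell$ is at most $b\sum_S(\ell-|S|)_+=N\sum_{i<\ell}R_i$. The same bound then holds for $\Gamma$. Taking $\ell$ to be the number of indices with $R_i<\alpha$, we find
\[
\log[\Z^r:\Gamma]\ge\ell r-N\sum_{i<\ell}R_i=N\left(\frac{\alpha k}2-J(\alpha)\right).
\]
The set $A'[0,1]^N$ contains a fundamental parallelepiped of a full-rank sublattice of $\Gamma$, and hence a fundamental domain of $\Gamma$. The translates of this domain by the points of $A'\Omega_q$ are disjoint and lie in the zonotope $A'[0,q]^N$. The volume of the zonotope is $q^r$ times the sum of the absolute values of the maximal minors of $A'$. By the Cauchy-Schwarz inequality, the Cauchy-Binet formula and Hadamard's inequality,
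\[
|A'\Omega_q|\cdot[\Z^r:\Gamma]\le q^r\binom Nr^{1/2}(9N)^{r/2}.
\]
It remains to use $\binom Nr\le(e/\alpha)^r$ and $N=2^kb$.
\end{proof}

To prove Theorem \ref{thm:all}(a), choose $w$ with $\rank\Theta_w\le\alpha b$. Apply the proposition to the matrix $\Theta_w$, which is the case $n=1$ and $J=0$. If $h\ge h_0+C$, then $\Theta_w$ is not injective on $\{0,\ldots,q-1\}^b$. So it annihilates a nonzero integer vector $v$ with all $|v_j|<q$. The vector with blocks $z_j(a)=v_j(-1)^{w\cdot a}$ is a difference of two signals, and $Az=0$.

We turn to part (b). If $b/d>\log N$, then $h_0\le1$. If $b/d\le\log N$ and $d<\log^3N$, then $h_0\le2\LL$. In both cases there is nothing to prove, so assume that $b/d\le\log N$ and $d\ge\log^3N$. We use most of the rows to make short kernel vectors scarce, and the remaining rows to remove them.

Let $d_2=\lceil d/\log N\rceil$ and $d_1=d-d_2$, and form $A_1$ from the first $d_1$ rows of each $\Theta_w$. Put
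\[
g=\frac{d_1\log b}{2(b-d_1)},
\]
so that $g\ge h_0-2$. Condition on a matrix $A_1$ for which the conclusion of Lemma \ref{lem:local} holds with this $g$ and with $\nu=1$.

For nonempty $T\subseteq G$, let $Z_T$ be the lattice of integer vectors $z\in\ker A_1$ with $\hat z$ supported in $T$. It is preserved by $G$, and its rank is at most $b|T|$. On $Z_T$, the form (\ref{eqn:form}) with $Q_w=F_w$ is $Q(z)=4^{-g}|z|^2$. If $Z_T\ne\{0\}$, then Lemma \ref{lem:invariant}, Lemma \ref{lem:glue}(a),(c) and (\ref{eqn:local2}) give
\[
\mu(Z_T,Q)\ge\frac12\log\frac n{|T|}-C_1\LL .
\]
Let $q_*=2^{g-(C_1+3)\LL}$. By (\ref{eqn:RSD}) with $\lambda=1$, the number of nonzero $z\in Z_T$ with $|z|^2\le Nq_*^2$ is at most
\[
\exp\left((\log N)^{2C_1+3}\,\frac{|T|}n\,4^{-g}Nq_*^2\right)=\exp\left(\frac{b|T|}{\log^3N}\right)\le2^{d_2|T|}.
\]
A fresh row is orthogonal to a given nonzero vector with probability at most $\frac14$. So if the support of $\hat z$ is exactly $T$, then $Az=0$ with conditional probability at most $4^{-d_2|T|}$. The conditional probability that $\ker A$ contains a nonzero integer vector with all entries at most $q_*$ in absolute value is therefore at most
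\[
\sum_{T\ne\emptyset}2^{-d_2|T|}=(1+2^{-d_2})^n-1\le N^{-2}.
\]
Since $\log q_*\ge h_0-C\LL$, Theorem \ref{thm:all} is proved. \qed

\section{Proof of the threshold for almost all signals (Theorem \ref{thm:most})}

By Lemma \ref{lem:J}, we may replace $\min\{h_1,h_S(\sigma)\}$ by
\[
h_*(\alpha,\sigma)=\frac1{1-\alpha}\min\left\{\frac\alpha2\log b+J(\alpha),\ \alpha\log\frac{\sqrt N}\sigma\right\}.
\]

We begin with part (a). If $h\ge h_1+C$, then Proposition \ref{prop:count} gives $p(A,q,\sigma)\le p(A,q,0)\le2^{-N}$. For $\sigma>0$, let $Z=(\sqrt{2\pi}\sigma)^{-1}A[0,q]^N$. The best decoder maximizes the likelihood, so
\[
p(A,q,\sigma)\le q^{-N}\int_{\R^m}e^{-\pi\operatorname{dist}(y,Z)^2}\,dy .
\]
By Hadwiger's formula \cite{Had}, the integral is the sum of the intrinsic volumes of $Z$. The $j$-th intrinsic volume of a zonotope is the sum of the $j$-dimensional volumes of the parallelepipeds spanned by $j$ of its generators. Here the generators have length at most $q\sqrt N/\sigma$, and the terms with $j>\alpha N$ vanish. Hence
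\[
p(A,q,\sigma)\le2^Nq^{-N}(q\sqrt N/\sigma)^{\alpha N},
\]
which is at most $2^{-N}$ when $h\ge h_S(\sigma)+4$. This proves (a).

For part (b), we show that $\kappa(L)$ is large whenever a disproportionate part of $L$ lies in the kernel of $A$. For an invariant lattice $L$ of rank $r$, let $r'_w$ be the rank of $L'_w=L_w\cap K_w$, and put
\[
r'=\sum_wr'_w,\qquad r''=r-r',\qquad X(L)=\frac{r'}{1-\bar\alpha}-\frac{r''}{\bar\alpha}.
\]

\begin{prop}\label{prop:kappa}
Let $k\ge1$. With probability at least $1-N^{-2}$, every invariant lattice with $X(L)\ge0$ and $r\ge N2^{-\sqrt k}$ satisfies
\[ \kappa(L)\ge J(\bar\alpha)X(L)-Cr\LL. \]
\end{prop}

\begin{proof}
Let $\epsilon=C_2/\sqrt k$, where $C_2\ge2$ is a large constant, and set
\[
R_i^+=\min\{1,R_i+\epsilon\},\qquad\rho_i=\frac{(R_i^+-\bar\alpha)_+}{1-\bar\alpha},\qquad\tau_i=\frac{\min\{R_i^+,\bar\alpha\}}{\bar\alpha}.
\]
Note that $0\le\rho_i\le\tau_i\le1$. Fix $i$. Using auxiliary choices that are independent of each other and of $A$, let $Y_w$ be $\{0\}$, $\bar K_w$ or $\bar\Lambda$ with probabilities $\rho_i$, $\tau_i-\rho_i$ and $1-\tau_i$. Define
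\[
\Delta_i=\E\big[\dim\{f\colon G\to\bar\Lambda\ \colon\deg f\le i,\ f(w)\in Y_w\mbox{ for all }w\}\ \big|\ A\big],
\]
and $\Delta=\sum_i\Delta_i$. These quantities do not depend on $L$.

If $R_i^+=1$, which is always so when $k=1$, then $\Delta_i=0$. Otherwise, by Lemma \ref{lem:mod2}, the hypothesis of Lemma \ref{lem:extension} holds with
\[
t=1-\tau_i+(\tau_i-\rho_i)(1-\bar\alpha)=1-R_i-\epsilon .
\]
Consequently $\E\Delta\le3kNe^{-cC_2\sqrt k}\le\frac12N2^{-\sqrt k}$ when $C_2$ is large enough.

Suppose that one row of one $\Theta_w$ is changed. The old and new spaces $\bar K_w$ both have codimension at most one in the space obtained by deleting that row. So each $\Delta_i$ changes by at most $1$. The bounded differences inequality, applied to the $m\le N/2$ rows, shows that
\begin{equation}\label{eqn:Delta}
\Delta\le N2^{-\sqrt k}
\end{equation}
except with probability $\exp(-N4^{-\sqrt k}/k^2)\le N^{-2}$.

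Fix $A$ satisfying (\ref{eqn:Delta}), and let $L$ be as in the statement. On $P_i$, the condition $f(w)\in Y_w$ imposes at most $r_w$ linear constraints if $Y_w=\{0\}$. It imposes at most $r_w-r'_w$ if $Y_w=\bar K_w$, because $\bar L'_w\subseteq\bar L_w\cap\bar K_w$. Averaging over the auxiliary choices gives
\[
\dim P_i\le\rho_ir'+\tau_ir''+\Delta_i=\phi(R_i^+)+\Delta_i,
\]
where
\[
\phi(R)=r'\,\frac{(R-\bar\alpha)_+}{1-\bar\alpha}+r''\,\frac{\min\{R,\bar\alpha\}}{\bar\alpha}.
\]
Since $X(L)\ge0$, both slopes of $\phi$ are at most $2r$. Combining this with Lemma \ref{lem:glue}(b), we obtain
\[
\dim P_i\le\phi(R_i)+2r\min\{\epsilon,R_i,1-R_i\}+\Delta_i .
\]
The definition of $J$ gives $\sum_i\phi(R_i)=rk/2-J(\bar\alpha)X(L)$. By Hoeffding's inequality, $\min\{R_i,1-R_i\}\le k^{-2}$ when $|i-k/2|>\sqrt{k\ln k}$. So the minima add up to at most $\epsilon(2\sqrt{k\ln k}+1)+1\le C\LL$. Summing over $i$ and using $\Delta\le r$ finishes the proof.
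\end{proof}

We can now show that, at the critical depth, no sublattice is too dense.

\begin{prop}\label{prop:stable}
Suppose that $b/d\le\log N$ and $1\le\sigma\le\sqrt N$. Let $h_*=h_*(\bar\alpha,\sigma)$ and
\[ Q(z)=4^{-h_*}|z|^2+\sigma^{-2}|Az|^2 . \]
Then $\mu(\Z^N,Q)\ge-C_3\LL$ with probability at least $1-2N^{-2}$.
\end{prop}

\begin{proof}
Put $\omega=\sigma/\sqrt n$. By (\ref{eqn:model}), $Q$ has the form (\ref{eqn:form}) with
\[ Q_w(v)=4^{-h_*}|v|^2+\omega^{-2}|\Theta_wv|^2. \]
Assume the conclusion of Lemma \ref{lem:local} with
\[ \nu=\max\{\omega,1\},\qquad g=\frac{\bar\alpha}{1-\bar\alpha}\log\frac{\sqrt b}\nu, \]
and, if $k\ge1$, that of Proposition \ref{prop:kappa}. By Lemma \ref{lem:invariant}, it suffices to prove $\log\Det_QL\ge-Cr\LL$ for every invariant $L$ of rank $r\ge1$.

If $\omega\ge1$, then $h_*=g$ and $Q_w=F_w$. The bound follows from (\ref{eqn:local1}) and Lemma \ref{lem:glue}(a),(b).

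Now let $\omega<1$, so that $k\ge1$ and $\nu=1$. The number $\delta=h_*-g$ satisfies
\begin{equation}\label{eqn:delta}
(1-\bar\alpha)\delta=\min\{J(\bar\alpha),\ \bar\alpha\log(1/\omega)\}.
\end{equation}
In particular, $0\le\delta\le\sqrt k/2$ by Lemma \ref{lem:J}, and $Q_w\ge4^{-\delta}F_w$. Lemma \ref{lem:glue}(a),(c) and (\ref{eqn:local2}) give
\[
\log\Det_QL\ge r\left(\frac12\log\frac Nr-\delta-C\LL\right).
\]
This settles the case $r<N2^{-\sqrt k}$.

For larger $r$, factor the determinant of $L_w$ into that of $L'_w$ and that of the quotient $L_w/L'_w$. Since $\Theta_w$ vanishes on $L'_w$, the quotient form is at least $\omega^{-2}|\Theta_wv|^2$. The lattice $\Theta_wL_w\subseteq\Z^d$ has rank $r_w-r'_w$ and Euclidean determinant at least $1$. So the quotient has determinant at least $\omega^{-(r_w-r'_w)}$. Applying (\ref{eqn:local1}) to $L'_w$, and then (\ref{eqn:delta}), we get
\begin{align*}
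\log\Det_QL&\ge\kappa(L)-\delta r'+r''\log(1/\omega)-Cr\LL\\
&\ge\kappa(L)-(1-\bar\alpha)\delta\,X(L)-Cr\LL .
\end{align*}
If $X(L)<0$, we conclude from $\kappa(L)\ge0$. If $X(L)\ge0$, we conclude from Proposition \ref{prop:kappa} and $(1-\bar\alpha)\delta\le J(\bar\alpha)$.
\end{proof}

It remains to pass from determinants to the probability of error. Since $J(\alpha)\le\alpha k/2$, the value $h_*(\alpha,\sigma)$ is constant for $0\le\sigma\le1$, and it never exceeds $\alpha\log N$. We may therefore assume that $\sigma\ge1$ and $b/d\le\log N$. Put
\[ B=(\log N)^{C_3+2},\qquad\sigma'=3B\sigma. \]
If $\sigma'>\sqrt N$, then $h_*(\alpha,\sigma)\le\log(3B)$ and there is nothing to prove. So assume that $\sigma'\le\sqrt N$.

Changing one row changes the rank of $A$ by at most one. By the bounded differences inequality, $|\alpha-\bar\alpha|\le N^{-1/3}$ except with probability $N^{-2}$. The function $h_*$ is Lipschitz in $\alpha$ with constant $C\log N$. Hence, on this event,
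\[ h_*(\bar\alpha,\sigma')\ge h_*(\alpha,\sigma)-\log(3B)-1. \]
If the constant in the theorem is large enough, its hypothesis then implies $q\le2^{h_*(\bar\alpha,\sigma')}/B$.

Decode to a signal whose image under $A$ is nearest to the observation. For a nonzero $z\in\Z^N$, the probability that $x+z\in\Omega_q$ is
\[
\prod_{l=1}^N\left(1-\frac{|z_l|}q\right)_+\le e^{-|z|^2/q^2}.
\]
Given $x$, the probability that $A(x+z)$ is at least as close to the observation as $Ax$ is at most $e^{-|Az|^2/(8\sigma^2)}$. Let $Q$ be the form of Proposition \ref{prop:stable} at the noise level $\sigma'$. On the event of that proposition, (\ref{eqn:RSD}) with $\lambda=\log N$ yields
\[
1-p(A,q,\sigma)\le\sum_{z\ne0}\exp\left(-\frac{|z|^2}{q^2}-\frac{|Az|^2}{8\sigma^2}\right)\le\sum_{z\ne0}e^{-B^2Q(z)}\le\frac1N .
\]
The excluded events do not depend on $q$, and their total probability is at most $3N^{-2}$. Theorem \ref{thm:most} is proved. \qed

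\begin{rem}\label{rem:fixed}
Fix $q$, for example $q=256$, and take $n=m=2^k$ large, so that $\alpha=1/b$. Since $I(1/b)\ge c\sqrt{\ln b}/b$, Theorem \ref{thm:most}(b) shows that almost all signals can be reconstructed from $Ax$ when $2\le b\le c\sqrt{k/\log k}$. On the other hand, Proposition \ref{prop:count} and Lemma \ref{lem:J} give
\[
\frac1m\log p(A,q,0)\le-(b-1)h+\log(5b)+\sqrt{\frac{k\ln b}2},
\]
so reconstruction fails when $b\ge C\sqrt{k\log k}$. The largest lossless compression ratio with full Walsh blocks is thus $(\log m)^{1/2+o(1)}$, whereas the ratio in the coin weighing problem is of order $\log m$.
\end{rem}

\end{document}
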